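# What the Riccati iteration computes in tracking estimation for ordinary differential equations: sharp bounds on cost and risk

Claude

*Autonomous unpublished manuscript*

**Summary.** The tracking estimator of the parameter of an ordinary differential equation (ODE) minimizes the value of an optimal control problem. For nonlinear models, this value is computed by writing the vector field in pseudo-linear form and solving a sequence of linear-quadratic problems. The form is not unique, and the limit of the sequence is not the optimum. We ask how much is lost. The answer depends on one number, the gain $q$ of the representation. If $q<1$, then for any data, starting path and horizon, the long-run average cost of the iterates is at most $\{(1+q^2)/(1-q^2)\}^2$ times the global minimum. The estimator actually computed is asymptotically normal, with a law that depends on the representation. Its worst-case risk under local model error is at most $\{(1+q^4)/(1-q^4)\}^2$ times that of the exact estimator. Both constants and the threshold $q=1$ are sharp. We also settle a global attraction question left open by Clairon (2018).

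*Keywords*: Ordinary differential equation; discrete optimal control; pseudo-linear representation; approximation ratio; model misspecification

## 1. Introduction

Consider the ODE model

$$\dot x(t)=f_\theta(x(t),t),\qquad 0\le t\le T,\tag{1}$$

with state in $\mathbb R^d$, parameter $\theta\in\Theta\subset\mathbb R^p$ and unknown initial condition. The true value $\theta^*$ is to be recovered from observations

$$y_j=CX^*(t_j)+\epsilon_j\tag{2}$$

of a solution $X^*$, where $C$ is a $d'\times d$ matrix and $\epsilon_j$ is noise.

Tracking estimators (Brunel and Clairon, 2015; Clairon and Brunel, 2018) allow for model error by adding a control to (1). They score each $\theta$ by the smallest achievable sum of data misfit and control energy. To compute this score quickly, Clairon (2018) factors the vector field as $A_\theta(x,t)x$, freezes $A_\theta$ along the current path, solves the resulting problem by a Riccati recursion, and repeats. The limit is then treated as the solution of the control problem. For the estimator profiled on the initial condition, that paper obtains asymptotic results for linear models only. It leaves open whether the true trajectory is a global attractor of the iteration.

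The iteration is taken from Çimen and Banks (2004), whose convergence argument uses Gronwall estimates with constants that grow with the horizon. It is known not to reach the optimum. Hespe and Werner (2021) read it as an inexact Newton method, prove local convergence and show that the limit is generally suboptimal. Floch et al. (2025) show that a representation anchored at an optimum has that optimum as a fixed point. For the related state-dependent Riccati feedback, Saluzzi (2025) bounds the loss near an equilibrium by a Hamilton–Jacobi residual. The scheme remains in use for predictive control (Kamaldar, 2026) and for state estimation, where Ji et al. (2026) note that they give no bound on the error it causes.

We ask two questions that these works do not appear to raise. By what factor can the computed cost exceed the global minimum? And what does the choice of representation do to the estimator? We introduce the gain $q$ of a representation and prove that:

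(a) for $q<1$, the cost is within the factor $\{(1+q^2)/(1-q^2)\}^2$ of optimal, whatever the data, dimension, mesh and horizon;

(b) for $q<1$, the iteration converges from every starting path when $\theta$ is near $\theta^*$ and the sample is large, and the profiled estimator is asymptotically normal in nonlinear models;

(c) the limit law depends on the representation, but the worst-case risk increases by at most the factor $\{(1+q^4)/(1-q^4)\}^2$;

(d) these constants cannot be improved, and global attraction can fail for every $q>1$.

Several ideas are borrowed. That an oblique projection governs the loss is familiar from Petrov–Galerkin methods (Xu and Zikatanov, 2003). Passing from fixed points to time averages follows the pattern of Roughgarden (2015). The risk bound ends with the matrix Kantorovich inequality (Marshall and Olkin, 1990). That data can make a Picard iteration contract was shown for steady flows by Li et al. (2023).

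Section 2 defines the criteria and the gain. Section 3 states the results, and Section 4 treats examples, including those that prove sharpness. The proofs are in the supplementary materials.

## 2. Model and methodology

### 2.1. Exact and iterated criteria

A *representation* is a pair $(A,r)$ such that

$$f_\theta(x,t)=A_\theta(x,t)x+r_\theta(x,t).$$

Clairon (2018) carries $r$ by an extra constant state; we keep it explicit. We let the control act on every equation.

Let $t_j=j\Delta$ with $\Delta=T/n$. A *path* is a sequence $x=(x_0,\dots,x_n)$ in $\mathbb R^d$, and $Dx_j=(x_{j+1}-x_j)/\Delta$. Functions of paths are evaluated pointwise. Observations are made at indices $j\in\mathcal O$ and have weights $\omega_j>0$. The design is *dense* if every index is observed with weight $\Delta$. For a positive definite matrix $U$, put

$$\|a\|_o^2=\sum_{j\in\mathcal O}\omega_j|a_j|^2,\qquad \|b\|_U^2=\Delta\sum_{j<n}b_j^\top Ub_j,\qquad \|(a,b)\|^2=\|a\|_o^2+\|b\|_U^2 .$$

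The residual of $x$ in the model frozen along a path $\xi$ is

$$R_\xi(x)=\big(Cx-y,\ Dx-A_\theta(\xi)x-r_\theta(\xi)\big).$$

Its linear part is $E_\xi z=(Cz,L_\xi z)$, where $L_\xi z=Dz-A_\theta(\xi)z$.

A path determines its control $Dx-f_\theta(x)$. The tracking cost and its profile over the control and the initial condition are therefore

$$\mathcal C_\theta(x)=\|R_x(x)\|^2,\qquad S_n(\theta)=\inf_x\mathcal C_\theta(x).$$

Starting from a path $x^0$, the Riccati iteration computes instead

$$x^l\in\arg\min_x\|R_{x^{l-1}}(x)\|^2,\qquad S_n^l(\theta)=\|R_{x^{l-1}}(x^l)\|^2 .\tag{3}$$

A *fixed point* is a path $x$ that minimizes $\|R_x(\cdot)\|$.

### 2.2. Gain of a representation

Fix a comparison path $w$. The error made at $w$ by freezing the model along $x$ is

$$c(x)=\{A_\theta(x)-A_\theta(w)\}w+r_\theta(x)-r_\theta(w)=f_\theta(x)-f_\theta(w)-A_\theta(x)(x-w).$$

We say that the representation has *gain $q$ at $w$* if there are $0\le\beta<\alpha$ such that, for all paths $x$ and $\xi$,

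$$\|c(x)\|_U^2\le\alpha\|C(x-w)\|_o^2+\beta\|L_\xi(x-w)\|_U^2,\qquad q=\frac{\alpha}{2\sqrt{\alpha-\beta}}.\tag{4}$$

The term in $\beta$ accounts for unobserved times and states. The gain can often be read from a Lipschitz constant.

**Proposition 1.** *Let $U=\lambda I_d$ and $K>0$.*

*(a) If the design is dense and $|c(x)_j|\le K|C(x_j-w_j)|$, then (4) holds with $q=K\sqrt\lambda/2$.*

*(b) Let $C=I_d$, $|A_\theta|\le\bar A$ and $|c(x)_j|\le K|x_j-w_j|$. If the indices $0,k,2k,\dots,n$ are observed with weight $\tau=k\Delta$, then (4) holds with $q=Ke^{\bar A\tau}\max(\sqrt\lambda,\tau)$.*

Neither value involves $T$ or the stability of (1). If $C=I_d$, $f_\theta$ is globally Lipschitz and $A_\theta$ is bounded, one $K$ serves for every $w$.

## 3. Theoretical analysis

For $0<q<1$ we write

$$\kappa=\frac{1+q^2}{1-q^2}.$$

### 3.1. Cost of the iterates

The first result makes no assumption on the data.

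**Theorem 2.** *Suppose that the representation has gain $q<1$ at $w$. Let $x^0$ be any path, and put $\delta_0=\|c(x^0)\|_U$.*

*(a) For $l\ge1$,*

$$\|E_{x^{l-1}}(x^l-w)\|\le q^{l-1}\delta_0+\frac{1+q}{1-q}\,\mathcal C_\theta(w)^{1/2}.$$

*(b) There is a constant $k_0$, depending only on $(\alpha,\beta)$, such that for $m\ge1$,*

$$\frac1m\sum_{l=1}^mS_n^l(\theta)\le\kappa^2\,\mathcal C_\theta(w)+\frac{k_0\delta_0^2}{m}.$$

*(c) Every fixed point $x$ satisfies $\mathcal C_\theta(x)\le\kappa^2\mathcal C_\theta(w)$.*

When $w$ is a global minimizer, part (c) reads $S_n(\theta)\le\mathcal C_\theta(x)\le\kappa^2S_n(\theta)$. Part (b) gives the same upper constant even if the iteration does not converge.

**Remark 3.** The theorem also holds when the initial condition is prescribed. Then $w$ and the minimization in (3) are restricted to paths with that initial condition, and (4) is needed only for such $x$.

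The choice $A_\theta=\partial_xf_\theta$ gives the Gauss–Newton method, or iterated Kalman smoother (Bell, 1994). Its fixed points are the critical points of $\mathcal C_\theta$. Take a dense design with $C=I_d$ and $U=\lambda I_d$, and suppose that the Jacobians range over a set of diameter $K$ with $\lambda K^2<4$. Then every critical point has cost within the factor $\{(4+\lambda K^2)/(4-\lambda K^2)\}^2$ of the global minimum, on any horizon.

### 3.2. Asymptotic analysis

The design is now dense, $T$ and $U$ are fixed, and $n\to\infty$. The errors are independent $N(0,\sigma^2I_{d'})$. To include local model error, we replace $X^*$ in (2) by the solution of

$$\dot X_n=f_{\theta^*}(X_n,t)+n^{-1/2}u(t),\qquad X_n(0)=X^*(0),$$

where $u\in L^2$ is fixed. The model is well specified when $u=0$.

The *exact estimator* $\hat\theta^{\rm ex}$ minimizes $S_n$. To define the *iterated estimator* $\hat\theta^{\rm it}$, take any starting path and run $l_n$ steps of (3), where $l_n/\log n\to\infty$. Then minimize $S_n^{l_n}$ over the set $\Theta_n$ of parameters that pass the stopping test

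$$\max_j|x_j^{l_n}-x_j^{l_n-1}|\le n^{-2}.$$

If $\Theta_n$ is empty, the estimator takes an arbitrary value.

#### 3.2.1. Required conditions

Let $A^*(t)$, $J(t)$ and $G(t)$ be the values of $A_\theta$, $\partial_xf_\theta$ and $\partial_\theta f_\theta$ at $(\theta^*,X^*(t),t)$. Put $w_j=X^*(t_j)$ and

$$|z|_1^2=\Delta\sum_{j\le n}|z_j|^2+\Delta\sum_{j<n}|Dz_j|^2 .$$

**Condition 1:** $\Theta$ is compact with $\theta^*$ in its interior. The functions $A$ and $r$ are bounded and $C^2$ in $(\theta,x,t)$.

**Condition 2:** There is $c_0$ such that $|z|_1\le c_0\|E_\xi z\|$ for all $\theta$, all large $n$ and all paths $\xi,z$.

**Condition 3:** If a solution $X$ of (1) satisfies $CX=CX^*$ on $[0,T]$, then $\theta=\theta^*$.

**Condition 4:** If $\dot z=Jz+Gh$ and $Cz=0$ on $[0,T]$, with $h\in\mathbb R^p$, then $h=0$.

**Condition 5:** Inequality (4) holds at $w$, with fixed $(\alpha,\beta)$ and $q<1$, for all large $n$ and all $\theta$ in a neighbourhood of $\theta^*$.

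Boundedness is obtained by a cut-off, as in Clairon (2018). Condition 2 is observability of the frozen models, and follows from Condition 1 when $C=I_d$. Conditions 3 and 4 are global and first-order identifiability.

#### 3.2.2. Consistency

**Theorem 4.** *Under Conditions 1–3 and 5 there are $q'<1$ and a neighbourhood of $\theta^*$ on which the following holds with probability tending to one. The iteration has a unique fixed point $x_\theta$, and uniformly in $\theta$, in $l\ge1$ and in the starting path,*

$$|x^l-x_\theta|_1=O(q'^{\,l}),\qquad |x_\theta-w|_1=O(|\theta-\theta^*|)+O_P(n^{-1/2}).$$

*Moreover, $\hat\theta^{\rm it}$ and $\hat\theta^{\rm ex}$ converge to $\theta^*$ in probability.*

#### 3.2.3. Asymptotic normality

Let $\mathcal H$ be the space of pairs $(a,b)$ of $L^2$ functions on $[0,T]$, with squared norm $\int_0^T(|a|^2+b^\top Ub)\,dt$. For $z\in H^1([0,T];\mathbb R^d)$, put

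$$E_Az=(Cz,\dot z-A^*z),\qquad E_Jz=(Cz,\dot z-Jz).$$

Call their ranges $\mathcal V_A$ and $\mathcal V_J$. To first order, changing the path moves the residual along $\mathcal V_J$. Exact minimization makes the residual orthogonal to $\mathcal V_J$, whereas the iteration makes it orthogonal to $\mathcal V_A$.

**Proposition 5.** *Under Conditions 1, 2 and 5, both ranges are closed and $\mathcal H=\mathcal V_J\oplus\mathcal V_A^\perp$. The projection $\Pi$ onto $\mathcal V_A^\perp$ along $\mathcal V_J$ satisfies*

$$\operatorname{dist}(v,\mathcal V_J)\le\|\Pi v\|\le\kappa\operatorname{dist}(v,\mathcal V_J).$$

Define $\mathcal G:\mathbb R^p\to\mathcal H$ by $\mathcal Gh=(0,Gh)$, and set

$$W=\Pi^*\Pi,\qquad H=\mathcal G^*W\mathcal G,\qquad \Psi=W\mathcal GH^{-1}=(\psi,\varphi).\tag{5}$$

The matrix $H$ is invertible by Proposition 5 and Condition 4. The functions $\psi$ and $\varphi$ take values in the $d'\times p$ and $d\times p$ matrices.

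**Theorem 6.** *Under Conditions 1–5,*

$$\sqrt n(\hat\theta^{\rm it}-\theta^*)\ \Longrightarrow\ N\Big(\int_0^T\varphi^\top Uu\,dt,\ \ \sigma^2T\int_0^T\psi^\top\psi\,dt\Big).$$

*The same holds for $\hat\theta^{\rm ex}$, with $\Pi$ in (5) replaced by the orthogonal projection onto $\mathcal V_J^\perp$.*

The two laws agree when $A^*=J$. Section 4.1 shows that they can differ even when $u=0$.

### 3.3. Risk under model error

Let $Z$ have the limit law of an estimator. For $v\in\mathbb R^p\setminus\{0\}$, define

$$\mathcal R(v)=\sup\Big\{\mathbb E(v^\top Z)^2:\ \int_0^Tu^\top Uu\,dt\le\sigma^2T\Big\}.$$

This is the class of model errors to which the weight $U$ is tuned, in the sense of minimax linear estimation (Donoho, 1994; Armstrong and Kolesár, 2021).

**Theorem 7.** *Under Conditions 1–5, for every $v\neq0$,*

$$1\le\frac{\mathcal R^{\rm it}(v)}{\mathcal R^{\rm ex}(v)}\le\Big(\frac{1+q^4}{1-q^4}\Big)^2 .$$

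The excess cost is thus of order $q^2$, but the excess risk is only of order $q^4$. At $q=1/4$ the cost may be 28% too high, while the risk is at most 1.6% too high.

## 4. Examples

The design is dense throughout this section.

### 4.1. Harvested logistic model

Let $\chi$ be smooth, bounded, 1-Lipschitz and equal to the identity on $[0,4]$. Consider

$$\dot x=\{3-\chi(x)\}x-2+\theta G(t),\qquad G(t)=1+a\cos\omega t.$$

Take $A=3-\chi(x)$, $C=1$, $U=q^2<1$, $\theta^*=0$ and $X^*\equiv2$. Proposition 1(a) applies with $K=\max_j|w_j|$, so the gain at $X^*$ is $q$. Conditions 1–5 hold, with $A^*=1$ and $J=-1$.

**Proposition 8.** *For every $q\in(0,1)$, the constant $\kappa^2$ in Theorem 2(b),(c) and the upper bound in Theorem 7 are the best possible, already within this family of models. When $u=0$, the ratio of the asymptotic variances of $\hat\theta^{\rm it}$ and $\hat\theta^{\rm ex}$ takes values on both sides of $1$.*

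### 4.2. Lotka–Volterra model

The real data analysis of Clairon (2018) uses a forced version of $\dot x=\operatorname{diag}(\mu+Mx)x$. Take $A=\operatorname{diag}(\mu+Mx)$, $r=0$, $C=I_d$ and $U=\lambda I_d$. Then $c(x)=\operatorname{diag}(w)M(x-w)$. Proposition 1(a) applies without any cut-off, with $K=\max_j|\operatorname{diag}(w_j)M|$.

**Proposition 9.** *Let $x^*$ be a positive equilibrium, and let $y_j=x^*$ for all $j$. For each nonzero eigenvalue $\nu$ of $\operatorname{diag}(x^*)M$, the derivative of the iteration at the fixed point $x^*$ has an eigenvalue of modulus*

$$\frac{|\nu|}{2}\Big(\frac1\lambda+\frac{\sin^2\{\pi/(n+1)\}}{\Delta^2}+\frac{\Delta^2}{4\lambda^2}\Big)^{-1/2}.$$

For the logistic equation $\dot x=\theta x(1-x)$ at $x^*=1$, with $\theta>0$, the gain is $q=\theta\sqrt\lambda/2$. The modulus above tends to $q(1+\lambda\pi^2/T^2)^{-1/2}$ as $n\to\infty$.

If $q<1$, Theorem 2(a) shows that the true path attracts every starting path at rate $q$. If $q>1$, the true path is an unstable fixed point once $T>\pi\{\lambda/(q^2-1)\}^{1/2}$ and $n$ is large. Hence both the rate and the threshold are sharp. It is a large penalty $\lambda$ that causes the failure.

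### 4.3. Nonlinear oscillator

Without Condition 5, the criterion can lose all information on $\theta$. Identify $\mathbb R^2$ with $\mathbb C$, and take

$$A_\theta(x)=i\theta\chi(|x|),\qquad r=0,\qquad C=I_2,\qquad X^*(t)=e^{i\theta^*t}.$$

Here $\chi$ is smooth, supported in $[1/2,2]$, and $\chi(1)=1$. Conditions 1–4 hold.

**Proposition 10.** *Fix $T$ and $U$, and let $\theta^*$ be large enough. With probability tending to one, the following holds for every $\theta$ and every starting path in the disc $|x|\le1/2$. The iteration reaches in one step a fixed point lying in that disc, and $S_n^l(\theta)$ does not depend on $\theta$.*

This includes noiseless data and constant starting paths. The answer to the global attraction question is therefore negative in general, and positive under the conditions of Theorem 4.

### 4.4. FitzHugh–Nagumo and repressilator models

The FitzHugh–Nagumo model is

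$$\dot V=\theta_3(V-V^3/3+Z),\qquad \dot Z=-(V-\theta_1+\theta_2Z)/\theta_3,$$

with $\theta_3>0$ and only $V$ observed. The only state-dependent entry of $A$ is $\theta_3(1-V^2/3)$. Replace $V$ in this entry by a smooth 1-Lipschitz cut-off, bounded by $\bar V$ and equal to the identity near the true values. Proposition 1(a) then gives $q=\theta_3\bar V^2\sqrt\lambda/3$.

To check Condition 2, let $z=(v,\zeta)$ satisfy $\|E_\xi z\|\le1$. The second equation gives $\zeta_j=(1-\Delta\theta_2/\theta_3)^j\zeta_0+O(1)$. Summing the first equation by parts against $t_j(T-t_j)$ gives $\Delta\sum_jt_j(T-t_j)\zeta_j=O(1)$. Hence $\zeta_0=O(1)$, and $|z|_1=O(1)$ follows.

In the repressilator, the nonlinearity involves hidden states:

$$\dot m_i=\phi_i(p)-k_i^gm_i,\qquad \dot p_i=k_im_i-k_i^pp_i.$$

Only $m$ is observed, the rates are positive, and $\phi$ is taken to be $\Lambda$-Lipschitz. Let $r=(\phi(p),0)$ and $U=\operatorname{diag}(\lambda_1I_3,\lambda_2I_3)$. Prescribe the initial condition and assume $\Delta k_i^p\le1$.

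Put $\bar k=\max_ik_i$ and $\underline k=\min_ik_i^p$. For $z=x-w$, Young's convolution inequality gives $\underline k\|z^p\|\le\bar k\|z^m\|+\|(L_\xi z)^p\|$ in the discrete $L^2$ norm. So (4) holds with $\alpha=2q^2$, $\beta=q^2$ and

$$q=\frac{\Lambda\sqrt{\lambda_1}}{\underline k}\max\big(\bar k,\sqrt{2/\lambda_2}\big).$$

Theorem 2 therefore applies when $\lambda_1$ is small.

### 4.5. Choice of the representation

The gain can be reduced without changing $\lambda$. Let $\tilde X$ be a fixed smooth guess of the trajectory, and use the anchored representation of Floch et al. (2025):

$$A_\theta(x)=\int_0^1\partial_xf_\theta\big(\tilde X+s(x-\tilde X)\big)\,ds,\qquad r_\theta(x)=f_\theta(\tilde X)-A_\theta(x)\tilde X.$$

Then $c(x)=\{A_\theta(x)-A_\theta(w)\}(w-\tilde X)$. If $C=I_d$, $U=\lambda I_d$ and $\partial_xf_\theta$ is $\Lambda$-Lipschitz, Proposition 1(a) gives

$$q=\tfrac14\Lambda\sqrt\lambda\,\sup_t|X^*(t)-\tilde X(t)|.$$

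Under Conditions 1–4, Theorem 7 shows that the excess risk is at most of fourth order in the error of the guess.

## 5. Conclusion

The pseudo-linear representation is part of the definition of the estimator, since it enters the limit law. Its gain controls the convergence of the iteration, the cost reached and the statistical risk, with sharp constants.

Two limitations remain. The condition $q<1$ is sharp over the class of models, but need not be necessary for a given model. We have also assumed that the control acts on every equation, which excludes the semi-parametric extension in Clairon (2018).

---

# Supplementary materials

## S1. Notation

For $E=(a,b)$, define the seminorm $[E]$ by $[E]^2=\alpha\|a\|_o^2+\beta\|b\|_U^2$. Since $\beta<\alpha\le4q^2$, we have $[E]\le2q\|E\|$ and

$$1<\kappa_0:=1+\frac{\alpha}{2(1-q^2)}\le\kappa .$$

Let $\rho=R_w(w)$, and let $P_\xi$ be the orthogonal projection onto the range of $E_\xi$. The definitions give

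$$R_\xi(x)=\rho+E_\xi(x-w)-(0,c(\xi)).\tag{6}$$

A path $x$ minimizes $\|R_\xi(\cdot)\|$ exactly when $R_\xi(x)$ is orthogonal to the range of $E_\xi$, that is, when

$$E_\xi(x-w)=P_\xi(0,c(\xi))-P_\xi\rho.\tag{7}$$

The algebraic inequalities used below are collected in Lemma 11, in Section S6.

## S2. Gain and cost

**Proof of Proposition 1.** For (a), take $\alpha=\lambda K^2$ and $\beta=0$.

For (b), put $z=x-w$ and $b=L_\xi z$. If $i<n$ is observed and $0\le m<k$, the discrete Gronwall and Cauchy–Schwarz inequalities give

$$|z_{i+m}|^2\le2e^{2\bar A\tau}\Big(|z_i|^2+m\Delta^2\sum_{j<k}|b_{i+j}|^2\Big).$$

Multiply by $\lambda K^2\Delta$ and sum over $m$ and $i$. Since $\sum_{m<k}m\Delta^2\le\tau^2/2$,

$$\|c(x)\|_U^2\le K^2e^{2\bar A\tau}\big(2\lambda\|z\|_o^2+\tau^2\|b\|_U^2\big).$$

So (4) holds with $\alpha=2q^2$ and $\beta=q^2$, and the gain of this pair is $q$. ∎

**Proof of Theorem 2.** Put $\delta_l=\|c(x^l)\|_U$, $\xi=x^{l-1}$ and $E=E_\xi(x^l-w)$. By (4), $\delta_l\le[E]$. Equation (7) and Lemma 11(a) give

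$$\delta_l\le q\delta_{l-1}+2q\|P_\xi\rho\|,\qquad \|E\|\le\delta_{l-1}+\|P_\xi\rho\|.\tag{8}$$

Since $\|P_\xi\rho\|\le\mathcal C_\theta(w)^{1/2}$, part (a) follows by induction.

Next put $R=R_\xi(x^l)$. Then $R\perp E$, and $R-\rho=E-(0,c(\xi))$ by (6). Lemma 11(b),(c) give

$$\delta_{l-1}^2-\delta_l^2\ \ge\ \|c(\xi)\|_U^2-[E]^2\ \ge\ (1-q^2)(1-\kappa_0^{-2})\big\{S_n^l(\theta)-\kappa_0^2\,\mathcal C_\theta(w)\big\}.$$

Summing over $l$ proves (b), with $k_0^{-1}=(1-q^2)(1-\kappa_0^{-2})$. At a fixed point the left side vanishes, which proves (c).

If the initial condition is prescribed, the same proof applies with $E_\xi$ restricted to paths with $z_0=0$. ∎

## S3. Consistency

From now on $w_j=X^*(t_j)$. Put $\eta=y-Cw$, $h=\theta-\theta^*$ and

$$\nu_n=n^{-1/2}+\max_k\Big|\Delta\sum_{j\le k}\eta_j\Big|,\qquad \gamma=|h|+\nu_n .$$

Let $\dot\zeta=J\zeta+u$ with $\zeta(0)=0$. Taylor's formula and Gronwall's lemma give, uniformly in $j$,

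$$\eta_j=\epsilon_j+n^{-1/2}C\zeta(t_j)+O(n^{-1}).\tag{9}$$

Thus $\nu_n=O_P(n^{-1/2})$, by Kolmogorov's maximal inequality.

We work on the event $\|\eta\|_o^2\le d'\sigma^2T+1$, whose probability tends to one. On this event, the constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$, $l$, $\theta$, the data or the starting path. We use $E_A$ and $E_J$ also for their grid versions, in which $\dot z$ is replaced by $Dz$.

**Proof of Theorem 4.**

*Step 1: global bounds.* The discrete Sobolev inequality and summation by parts give

$$\max_j|z_j|\lesssim|z|_1,\qquad |\langle\eta,Cz\rangle_o|\lesssim\nu_n|z|_1.\tag{10}$$

Since $X^*$ is $C^2$ and $\Delta\lesssim\gamma^2$, we have $\rho=(-\eta,\,-Gh+O(\gamma^2))$. By (10) and Condition 2, $|\langle\rho,E_\xi z\rangle|\lesssim\gamma\|E_\xi z\|$ for all $z$. Hence $\|P_\xi\rho\|\lesssim\gamma$ for every $\xi$.

Because $r$ is bounded, $\|R_\xi(0)\|\lesssim1$ and $|x|_1\lesssim1+\|R_\xi(x)\|$. Comparing with the zero path shows that $S_n^l\lesssim1$. It also shows that minimizers of $\mathcal C_\theta$ exist, and that they and all iterates $x^l$ with $l\ge1$ lie in a fixed $|\cdot|_1$-ball. By (10), the derivatives of $A$ and $r$ are bounded along these paths.

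Applying (8) from $x^1$ onwards, we obtain for $\theta$ near $\theta^*$

$$|x^l-w|_1\lesssim q^l+\gamma\qquad(l\ge1).\tag{11}$$

*Step 2: contraction.* Put $N=J-A^*$. In (4), take $\theta=\theta^*$, $\xi=w$ and $x=w+sz$, and let $s\to0$. This gives

$$\|Nz\|_U\le[E_Az].\tag{12}$$

Define the linear map $Q_0$ by $E_AQ_0v=P_A(0,Nv)$, where $P_A$ projects orthogonally onto the range of $E_A$. By (12), Lemma 11(a) and Condition 2,

$$\|NQ_0v\|_U\le q\|Nv\|_U,\qquad |Q_0v|_1\le c_0\|Nv\|_U.$$

So $Q_0$ contracts by the factor $(1+q)/2$ in the norm

$$\|v\|_*=\|Nv\|_U+\frac{1-q}{2c_0}|v|_1,$$

which is equivalent to $|\cdot|_1$ uniformly in $n$.

Let $x=Q(\xi)$ be the minimizer of $\|R_\xi(\cdot)\|$. By Condition 2 it is unique and $Q$ is $C^1$. Let $b$ be the second component of $R_\xi(x)$. Differentiating the equations $\langle R_\xi(x),E_\xi z\rangle=0$ in a direction $v$ shows that $x'=Q'(\xi)v$ satisfies

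$$\langle E_\xi x',E_\xi z\rangle=\big\langle(\partial_xA_\theta(\xi)v)x+\partial_xr_\theta(\xi)v,\ L_\xi z\big\rangle_U+\big\langle b,(\partial_xA_\theta(\xi)v)z\big\rangle_U.\tag{13}$$

Suppose that $|\xi-w|_1\le s$ and $\gamma\le s\le1$. By (6) and (7), $|x-w|_1+\|b\|_U\lesssim s$. Taking $z=x'$ in (13) gives $|x'|_1\lesssim|v|_1$. Replacing the coefficients in (13) by their values at $(\theta^*,w)$ then gives

$$\langle E_Ax'-(0,Nv),E_Az\rangle=O(s|v|_1|z|_1).$$

With $z=x'-Q_0v$, this yields $|Q'(\xi)v-Q_0v|_1\lesssim s|v|_1$.

Fix $s$ small enough that $Q$ is $q'$-Lipschitz for $\|\cdot\|_*$ on the ball $|\xi-w|_1\le s$, with $q'<1$. By (11) there are $\gamma_0>0$ and $l_0$ such that $x^l$ lies in this ball whenever $\gamma\le\gamma_0$ and $l\ge l_0$. The iterates therefore converge at rate $q'$ to a fixed point $x_\theta$, and

$$|x_\theta-w|_1\lesssim\gamma.\tag{14}$$

By (11), every fixed point lies in the ball, so $x_\theta$ is unique. Since $l_n/\log n\to\infty$, for large $n$ every $\theta$ with $\gamma\le\gamma_0$ satisfies

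$$\theta\in\Theta_n,\qquad S_n^{l_n}(\theta)=\mathcal C_\theta(x_\theta)+O(n^{-2}).\tag{15}$$

*Step 3: consistency.* Let $\hat\theta$ be either estimator. Let $\hat x$ be the last iterate at $\hat\theta^{\rm it}$, or a minimizing path at $\hat\theta^{\rm ex}$.

On $\Theta_n$, the stopping test gives $S_n^{l_n}(\theta)=\mathcal C_\theta(x^{l_n})+O(n^{-2})$. Compare with $\theta^*$, using (14) and (15) for the iterated estimator and the path $w$ for the exact one. In both cases,

$$\mathcal C_{\hat\theta}(\hat x)\le\|\eta\|_o^2+o_P(1).$$

Expand the left side, and use (10) and $|\hat x|_1\lesssim1$. This gives

$$\|C(\hat x-w)\|_o^2+\|D\hat x-f_{\hat\theta}(\hat x)\|_U^2=o_P(1).$$

Consider any deterministic sequence of parameters and $|\cdot|_1$-bounded paths along which this expression tends to zero. The piecewise linear interpolants are bounded and equicontinuous. Every subsequential limit $(\theta,X)$ solves the integral form of (1) and satisfies $CX=CX^*$. Condition 3 forces $\theta=\theta^*$, and consistency follows. ∎

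## S4. Asymptotic normality and risk

**Proof of Proposition 5.** We have $E_Jz=E_Az-(0,Nz)$. On the grid, (12), Lemma 11(b) and Condition 2 give

$$\|E_Az\|^2+\|E_Jz\|^2\le2\kappa_0\langle E_Az,E_Jz\rangle,\qquad |z|_1\le c_0\|E_Az\|\le2\kappa_0c_0\|E_Jz\|.\tag{16}$$

Apply this to samples of a $C^1$ function and let $n\to\infty$. By density, (16) holds on $H^1$, so both ranges are closed.

By the Lax–Milgram theorem, each $v$ determines a unique $z$ with $v+E_Jz\perp\mathcal V_A$. This proves the direct sum, with $\Pi v=v+E_Jz$.

Apply Lemma 11(c) with $R=\Pi v$, $\rho=v$, $E=E_Az$ and $g=E_Jz$. Together with (16), it gives $\|\Pi v\|\le\kappa\|v\|$. Since $\Pi$ vanishes on $\mathcal V_J$, the upper bound follows. The lower bound holds because $v-\Pi v\in\mathcal V_J$. ∎

The same argument defines a projection $\Pi_n$ on the grid. Let $H_n$ and $\Psi_n$ be the grid versions of the quantities in (5).

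**Proof of Theorem 6.**

*Step 1: expansion of the iterated criterion.* Let $\gamma\le\gamma_0$. Put $x=x_\theta$, $e=x-w$ and $v=(\eta,Gh)$. By (14) and Taylor's formula,

$$R_x(x)=E_Je-v+(0,O(\gamma^2)),$$

and the second component of $R_x(x)$ has norm $O(\gamma)$.

The vector $E_xz-E_Az$ has zero first component and norm $O(\gamma|z|_1)$. The fixed point equations $\langle R_x(x),E_xz\rangle=0$ therefore give

$$\langle E_Je-v,E_Az\rangle=O(\gamma^2|z|_1).$$

Define $\bar e$ by $E_J\bar e=v-\Pi_nv$, so that $\langle E_J\bar e-v,E_Az\rangle=0$ for all $z$. Subtracting, taking $z=e-\bar e$ and using (16) gives $|e-\bar e|_1\lesssim\gamma^2$.

Hence $R_x(x)+\Pi_nv=(Cz,b)$ with $|z|_1+\|b\|_U\lesssim\gamma^2$. The first component of $R_x(x)$ is $Ce-\eta$, so (10) gives $\langle R_x(x),(Cz,b)\rangle=O(\gamma^3)$. We conclude that

$$\mathcal C_\theta(x_\theta)=\|\Pi_n(\eta,Gh)\|^2+O(\gamma^3).\tag{17}$$

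*Step 2: expansion of the exact criterion.* Let $x$ minimize $\mathcal C_\theta$, and put $e=x-w$. By (6),

$$g:=R_x(x)-\rho=E_xe-(0,c(x)).$$

Inequality (4) with $\xi=x$ and Lemma 11(b) give $\|E_xe\|\le2\kappa_0\|g\|$, so $|e|_1\lesssim\|g\|$. Since $\mathcal C_\theta(x)\le\mathcal C_\theta(w)$, (10) gives

$$\|g\|^2\le-2\langle\rho,g\rangle\lesssim\gamma(|e|_1+\|g\|).$$

Therefore $|e|_1\lesssim\gamma$.

Stationarity says that $R_x(x)$ is orthogonal to $(Cz,Dz-\partial_xf_\theta(x)z)$ for every $z$. Step 1 now applies with $E_A$ replaced by $E_J$. So (17) holds for $S_n(\theta)$, with $\Pi_n$ replaced by the orthogonal projection onto the orthogonal complement of the range of $E_J$.

*Step 3: convergence of the projections.* Identify grid sequences with step functions on the intervals $[t_j,t_j+\Delta)$, and extend all functions by zero. The grid spaces and $\mathcal H$ are then isometrically embedded in one $L^2$ space over $\mathbb R$.

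Let $\mathcal V$ be $\mathcal V_A$ or $\mathcal V_J$, let $\mathcal V_n$ be its grid version, and let $P$ and $P_n$ be the orthogonal projections onto them. Two facts hold.

- Every element of $\mathcal V$ is a strong limit of elements of $\mathcal V_n$, because $C^1$ is dense in $H^1$.
- Every weak limit point of a bounded sequence of elements of $\mathcal V_n$ lies in $\mathcal V$. Indeed, the underlying paths are bounded by (16), so their interpolants have a subsequence that converges uniformly and weakly in $H^1$.

The first fact gives $P_nv\to v$ for $v\in\mathcal V$. The second gives $\|P_nv\|^2=\langle P_nv,v\rangle\to0$ for $v\perp\mathcal V$. Thus $P_n\to P$ strongly.

Write $P_A$ and $P_J$ for the two orthogonal projections. By (16), $\|P_Ag\|\ge\|g\|/\kappa$ for $g\in\mathcal V_J$. Hence $B=P_J(I-P_A)P_J$ has norm at most $1-\kappa^{-2}$.

The vector $g=v-\Pi v$ lies in $\mathcal V_J$ and satisfies $P_Ag=P_Av$. So $g=Bg+P_JP_Av$, and

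$$I-\Pi=\sum_{k\ge0}B^kP_JP_A .$$

The same formula and bound hold on the grid. It follows that $\Pi_n\to\Pi$ and $\Pi_n^*\to\Pi^*$ strongly. Since $G$ is continuous, $H_n\to H$ and $\Psi_n\to\Psi$.

*Step 4: limit law.* Put $\tilde h=-\Psi_n^*(\eta,0)$. This vector is Gaussian. By (9) and Step 3, the covariance of $\sqrt n\,\tilde h$ tends to $\sigma^2T\int\psi^\top\psi$, and its mean tends to $-\Psi^*(C\zeta,0)$.

Since $(C\zeta,u)=E_J\zeta$ lies in the kernel of $\Pi$, the limiting mean equals $\Psi^*(0,u)=\int\varphi^\top Uu$.

By (15) and (17), up to a term not depending on $h$,

$$S_n^{l_n}(\theta^*+h)=(h-\tilde h)^\top H_n(h-\tilde h)+O(\gamma^3).$$

Compare the values at $\hat h=\hat\theta^{\rm it}-\theta^*$ and at $\tilde h$. With probability tending to one,

$$|\hat h-\tilde h|^2\lesssim|\hat h-\tilde h|^3+(|\tilde h|+\nu_n)^3 .$$

By consistency, $\hat h-\tilde h=O_P(n^{-3/4})$, which proves the claim for $\hat\theta^{\rm it}$. Step 2 gives the claim for $\hat\theta^{\rm ex}$ in the same way. ∎

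**Proof of Theorem 7.** By Theorem 6 and the Cauchy–Schwarz inequality, the largest squared bias is $\sigma^2T\|\varphi v\|_U^2$. Adding the variance gives

$$\mathcal R(v)=\sigma^2T\|\Psi v\|^2.$$

Put $\Gamma=(I-P_J)\mathcal G$. After a linear change of parameter, we may assume that $\Gamma^*\Gamma=I_p$. The exact estimator then has $\Psi=\Gamma$, so $\mathcal R^{\rm ex}(v)=\sigma^2T|v|^2$.

By Proposition 5, $W$ vanishes on $\mathcal V_J$ and satisfies $I\le W\le\kappa^2I$ on $\mathcal V_J^\perp$. For the iterated estimator, $H=\Gamma^*W\Gamma$ and $\Psi=W\Gamma H^{-1}$. Thus $\Gamma^*\Psi=I_p$, which gives the lower bound.

On $\mathcal V_J^\perp$ we have $W^2\le(1+\kappa^2)W-\kappa^2I$. Therefore

$$\Psi^*\Psi\le(1+\kappa^2)H^{-1}-\kappa^2H^{-2}\le\frac{(1+\kappa^2)^2}{4\kappa^2}I_p .$$

Finally, $(1+\kappa^2)/(2\kappa)=(1+q^4)/(1-q^4)$. ∎

## S5. Examples

**Proof of Proposition 8.** Complexify $\mathcal H$ and multiply second components by $q$, so that the norm is that of $L^2([0,T];\mathbb C^2)$. Then $E_Ae^{i\omega t}=e^{i\omega t}e_A$ and $E_Je^{i\omega t}=e^{i\omega t}e_J$, where

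$$e_A=(1,q(i\omega-1)),\qquad e_J=(1,q(i\omega+1)).$$

Let $\Pi_\omega$ be the projection of $\mathbb C^2$ onto $e_A^\perp$ along $e_J$.

Integration by parts shows that $\mathcal V_A^\perp$ contains $(q(\dot z+z),z)$ whenever $z$ vanishes at $0$ and $T$. Cut off $z=e^{i\omega t}$ near both ends. It follows that, for $v\perp e_A$, the function $e^{i\omega t}v$ is within distance $O(1)$ of $\mathcal V_A^\perp$ as $T\to\infty$. Since $\|\Pi\|\le\kappa$ for every $T$,

$$\Pi(e^{i\omega t}v)=e^{i\omega t}\Pi_\omega v+O(1)\quad\text{in }\mathcal H,\qquad v\in\mathbb C^2.$$

Similarly, $\mathcal V_J^\perp$ contains $(q(\dot z-z),z)$ for such $z$. So the corresponding formulas hold for $I-P_J$ and for $\Pi^*$, which projects onto $\mathcal V_J^\perp$ along $\mathcal V_A$.

The matrix $\Pi_\omega^*\Pi_\omega$ is $\mu(\omega)$ times the orthogonal projection onto $e_J^\perp$, where

$$\mu(\omega)=\frac{|e_A|^2|e_J|^2}{|\langle e_A,e_J\rangle|^2}=\frac{\{1+q^2(1+\omega^2)\}^2}{|1-q^2(1+i\omega)^2|^2}.$$

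Note that $\mu(0)=\kappa^2$, and $\mu(\omega)\to1$ as $\omega\to\infty$.

The projection of $(0,q)$ onto $e_J^\perp$ has squared norm $m(\omega)=q^2/\{1+q^2(1+\omega^2)\}$. A fraction $s(\omega)=(1+\omega^2)m(\omega)$ of this lies in the first component. Put $m_0=m(0)$ and $m_1=a^2m(\omega)/2$, with $\omega>0$. Exponentials of distinct frequencies have bounded inner products, so as $T\to\infty$,

$$T^{-1}\Gamma^*W^k\Gamma\longrightarrow m_0\kappa^{2k}+m_1\mu(\omega)^k,\qquad k=0,1,2.\tag{18}$$

*Cost.* Take $a=0$, $y\equiv2$ and $\theta=n^{-1/2}$. The expansions in Steps 1 and 2 above are deterministic and apply with $\eta=0$. They give

$$\frac{\mathcal C_\theta(x_\theta)}{S_n(\theta)}\longrightarrow\frac{\Gamma^*W\Gamma}{\Gamma^*\Gamma}\qquad(n\to\infty).$$

By (18), this limit tends to $\kappa^2$ as $T\to\infty$.

The global minimizer tends uniformly to $2$. So, for any $q_1>q$, the representation has gain $q_1$ at that minimizer when $n$ is large. Letting $q\uparrow q_1$ proves sharpness at $q_1$.

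*Risk.* The risk ratio is $(\Gamma^*\Gamma)(\Gamma^*W^2\Gamma)/(\Gamma^*W\Gamma)^2$. Choose $a$ so that $m_1\mu(\omega)=m_0\kappa^2$. By (18), the ratio tends to

$$\frac{\{\kappa^2+\mu(\omega)\}^2}{4\kappa^2\mu(\omega)}.$$

Letting $\omega\to\infty$ gives the upper bound of Theorem 7.

*Variance.* Choose $a$ so that $m_1=m_0$. Let $T\to\infty$ and then $\omega\to\infty$. The variance involves only first components, and $s(\omega)\to1$. The variance ratio therefore tends to

$$\frac{4\{s(0)\kappa^4+1\}}{(\kappa^2+1)^2\{s(0)+1\}},\qquad s(0)=\frac{q^2}{1+q^2}.$$

This equals $16/25$ at $q^2=1/3$, and tends to $4/3$ as $q\to1$. ∎

**Proof of Proposition 9.** At $x^*$ the residual and $A$ both vanish, and $N=\operatorname{diag}(x^*)M$. Restrict (13) to scalar sequences multiplied by an eigenvector of $N$ for $\nu$. The derivative sends $v$ to the solution $z$ of

$$z_j=\lambda(b_j-b_{j-1})/\Delta\quad(0\le j\le n),\qquad b_j=Dz_j-\nu v_j\quad(0\le j<n),$$

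with $b_{-1}=b_n=0$.

Look for $z=\ell v$ with $\ell\ne0$. Put $s=1+\Delta\nu/\ell$ and $\varepsilon=\Delta^2/\lambda$. The equations reduce to

$$b_{j+1}-(1+s+\varepsilon)b_j+sb_{j-1}=0,\qquad 0\le j<n.$$

Let $\vartheta=\pi/(n+1)$ and $\varsigma=\cos\vartheta+i(\sin^2\vartheta+\varepsilon)^{1/2}$. Then $s=\varsigma^2$ and $b_j=\varsigma^j\sin\{(j+1)\vartheta\}$ give a nonzero solution. Moreover,

$$|s-1|^2=|\varsigma-1|^2|\varsigma+1|^2=(2+\varepsilon)^2-4\cos^2\vartheta=4\varepsilon+4\sin^2\vartheta+\varepsilon^2.$$

The eigenvalue $\ell=\Delta\nu/(s-1)$ therefore has the stated modulus. ∎

**Proof of Proposition 10.** If $\xi$ lies in the disc, then $A_\theta(\xi)=0$. The next iterate is the minimizer $z$ of $\|z-y\|_o^2+\|Dz\|_U^2$, which depends on neither $\xi$ nor $\theta$. It satisfies

$$\|z\|_o^2+\|Dz\|_U^2=\langle y,z\rangle_o.$$

Summation by parts and the discrete Sobolev inequality give

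$$\max_j|z_j|\le c_1\max_k\Big|\Delta\sum_{j\le k}y_j\Big|\le c_1\{2/\theta^*+o_P(1)\},$$

where $c_1$ depends only on $T$ and $U$. If $\theta^*>4c_1$, then $z$ lies in the disc with probability tending to one. It is then a fixed point for every $\theta$, with a cost that does not depend on $\theta$. ∎

## S6. Useful lemma

**Lemma 11.** *Let $E=(a,b)$ and $g=E-(0,c)$, with $a$, $b$ and $c$ arbitrary.*

*(a) We have $[E]^2\le q^2\|c\|_U^2+\alpha\langle E,g\rangle$. In particular, $[P(0,c)]\le q\|c\|_U$ for every orthogonal projection $P$.*

*(b) We have*

$$\|c\|_U^2-[E]^2\ge(1-q^2)\big(\|E\|^2+\|g\|^2-2\kappa_0\langle E,g\rangle\big).$$

*(c) In any real Hilbert space, if $g=R-\rho$ and $R\perp E$, then*

$$\|E\|^2+\|g\|^2-2\kappa_0\langle E,g\rangle\ge(1-\kappa_0^{-2})\big(\|R\|^2-\kappa_0^2\|\rho\|^2\big).$$

**Proof.** (a) Since $2q\sqrt{\alpha-\beta}=\alpha$,

$$q^2\|c\|_U^2+\alpha\langle E,g\rangle-[E]^2=\big\|qc-\sqrt{\alpha-\beta}\,b\big\|_U^2\ge0 .$$

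If $E=P(0,c)$, then $\langle E,g\rangle=0$, which gives the second claim.

(b) By (a), the left side is at least $(1-q^2)\|c\|_U^2-\alpha\langle E,g\rangle$. Substitute $\|c\|_U=\|E-g\|$ and use the definition of $\kappa_0$.

(c) Since $R\perp E$, we have $\kappa_0\langle E,g\rangle=\langle E,\kappa_0^{-1}R-\kappa_0\rho\rangle$. Completing the square in $E$ bounds the left side below by

$$\|R-\rho\|^2-\|\kappa_0^{-1}R-\kappa_0\rho\|^2.$$

The cross terms cancel, and what remains is the right side. ∎
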